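# Sharp Approximation Thresholds for Interpretable Tree Policies, with Application to Stopping and Triage Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Guidelines for allocating scarce medical resources must be short enough to be audited and applied under pressure. Tree policies for Markov Decision Processes meet this need with one decision tree per period. Grand-Clément, Goh, Chan, Goyal and Chuang proved that an optimal Markovian tree policy is NP-hard to compute when the trees are given. We replace this statement by sharp approximation thresholds. For stopping problems with horizon $H$, a class that contains both their hard instances and their ventilator model, we give an algorithm with ratio $(9-o(1))/H$ and show that any ratio above $9/H$ is Unique-Games-hard. When the trees are also optimized, subject to a depth bound, we find the exact threshold for every horizon, assuming only P $\neq$ NP. It is $2/H$ with two features and $1/H$ with arbitrarily many. For general processes with $A$ actions, these last two thresholds are $A^{1-H}$ and $A^{-H}$.

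**Key words:** Interpretable machine learning, Markov Decision Process, decision trees, optimal stopping, hardness of approximation

## 1. Introduction

When a hospital runs short of ventilators, someone has to decide which patients receive one and for how long. Written guidelines make these decisions consistent, provided that clinicians can follow them at the bedside. Grand-Clément et al. (2021) model the health of a patient as a Markov Decision Process (MDP) and model a guideline as a *tree policy*, which applies one decision tree in each period. Their main complexity result (their Proposition 4) is that the best Markovian policy compatible with a given sequence of trees is NP-hard to find.

This result leaves a wide gap. On the one hand, it does not exclude an efficient algorithm that always obtains 99% of the optimal return, and it does not address the problem where the trees are chosen under a depth bound. On the other hand, the heuristics proposed for that problem have no performance guarantee.

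We determine how large a fraction of the optimal return can be guaranteed in polynomial time. Our contributions are the following.

- *Given trees.* We consider stopping instances, where the only decision is whether to continue or to stop. This class contains the reduction and the ventilator model of Grand-Clément et al. (2021). We show that its approximation threshold is $(9-o(1))/H$. The hardness half uses the Unique Games Conjecture, of which a proof was recently announced (OpenAI 2026).
- *Optimized trees with two features.* Here the single-period problem is easy. For every $H\ge2$, we show that the threshold is exactly $2/H$ on stopping instances and exactly $A^{1-H}$ on general instances with $A$ actions.
- *Optimized trees with many features.* The thresholds fall to exactly $1/H$ and $A^{-H}$. In the worst case, no efficient algorithm improves on policies that ignore the state.
- *Algorithms.* The matching algorithms run in polynomial time even when the horizon is part of the input. The one for given trees rounds a semidefinite program with log-normal stopping rates.

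*Outline.* After a review of related work, Section 2 sets up the model. Section 3 states the thresholds, explains the hardness results and presents the algorithms. Section 4 discusses implications and limitations. All proofs are in the appendices.

### 1.1. Related literature

Three lines of work are relevant: (i) restricted policies in MDPs, (ii) constraint satisfaction, and (iii) the complexity of decision trees.

*Restricted policies.* The closest results are the NP-hardness theorems of Grand-Clément et al. (2021) and of Ciocan and Mišić (2022), who introduced tree policies for optimal stopping. Both concern exact optimization. Given trees act as an observation map. For partially observed processes, Lusena et al. (2001) exclude constant ratios when the horizon is part of the input; see Bovy et al. (2026) for the current picture of exact complexity. Optimizing one period by weighted classification is an idea of Bagnell et al. (2003). To our knowledge, none of the thresholds in this paper was known.

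*Constraint satisfaction.* With given trees and fixed $H$, a general instance is a constraint satisfaction problem of arity $H$. For Boolean variables, the threshold of such problems has order $H/2^H$ (Chan 2016, Bakshi 2026, Makarychev 2026). We do not revisit this case, which determines neither the threshold for stopping instances nor that for optimized trees. The clauses of a stopping instance also arise in assortment optimization with preference lists of length $k$, where ratios of about $1/(ek)$ and $2/(ek)$ are known (Aouad et al. 2018, Feldman et al. 2019).

We take our relaxation, and the idea of splitting a Gaussian along a clause vector, from Makarychev and Makarychev (2012). Our Unique Games reduction follows Khot et al. (2007), and uses the moment-matching principle of Raghavendra (2008) and Austrin and Mossel (2009). The rounding scheme and the distribution that matches it are new.

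*Decision trees.* Optimal trees can be found by dynamic programming in fixed dimension (Kobourov et al. 2023). In high dimension, hardness proofs based on set cover and parity amplification appear in Hancock et al. (1996) and Koch et al. (2023), and our many-feature reduction adapts these ideas. Our two-feature reduction uses rectangles of equal area and different shapes, a device familiar from discrepancy theory (Roth 1954).

## 2. Model of sequential decisions

### 2.1. General instances and stopping instances

An instance has periods $1,\dots,H$, state sets $\mathbb S_t$ of size at most $S$, and $A$ actions, identified with $\mathbb Z_A$. It has an initial distribution, transition probabilities, and rewards $r_{sa}\ge0$. All data are rational and listed explicitly. The return of a policy $\pi$ is $R(\pi)=\mathbb E^\pi[\sum_t r_{s_ta_t}]$.

In a *stopping instance*, action $0$ continues the process and action $1$ ends it. Stopping is compulsory in period $H$. Let $(s_1,\dots,s_H)$ be the trajectory obtained by always continuing, and let
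$$G_t=\sum_{j<t}r_{s_j0}+r_{s_t1}.$$
Then $R(\pi)=\mathbb E[G_\tau]$, where $\tau$ is the first period in which $\pi$ stops.

### 2.2. Tree policies and approximation ratios

The states of a period are distinct points of $\mathbb R^p$, whose coordinates are called *features*. A decision tree uses splits of the form $x_i\le\theta$, and its leaves are called *classes*. A Markovian tree policy has one tree per period and assigns an action to each class. Randomization does not improve the optimum (Grand-Clément et al. 2021, Proposition 2). We maximize $R(\pi)$ over these policies in two settings.

- **Given trees.** The trees are part of the input, and only the actions are chosen.
- **Optimized trees.** The input contains a bound $d$, and the policy may use any trees of depth at most $d$.

We write $\mathrm{OPT}$ for the optimal value. An algorithm has *ratio* $\alpha\le 1$ if it returns a policy with $R(\pi)\ge\alpha\,\mathrm{OPT}$. A randomized algorithm must do so with probability at least $2/3$. A ratio is *UG-hard* if achieving it is NP-hard under the Unique Games Conjecture, which is stated in Appendix A.

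## 3. Approximability of interpretable policies

Our main result collects Propositions 1–5 below.

**Theorem 1.** *The approximation thresholds for Markovian tree policies are as follows.*

| | Stopping instances | General instances |
|---|---|---|
| Given trees | $(9-o(1))/H$ | not treated here |
| Optimized trees, fixed $p\ge2$ | $2/H$ | $A^{1-H}$ |
| Optimized trees, arbitrary $p$ | $1/H$ | $A^{-H}$ |

*In the first row, a randomized polynomial-time algorithm has ratio $(9-O(\ln\ln H/\ln H))/H$, and every ratio above $9/H$ is UG-hard. In the other rows, a deterministic polynomial-time algorithm attains each entry, and every larger ratio is NP-hard for all fixed $H,A\ge2$.*

### 3.1. The case of given trees

**Proposition 1.** *Suppose that the trees are given.*

1. *For every fixed $H$, every ratio above $9/H$ is UG-hard on stopping instances. This holds with one feature, trees of logarithmic depth, deterministic transitions and rewards in $\{0,1\}$.*
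2. *Some constant ratio $\alpha<1$ is NP-hard on stopping instances for every $H\ge3$, and on general instances for every $H\ge2$.*

The proof is in Appendix B. The second statement is elementary, and covers the short horizons for which the first is empty.

*Intuition: hidden targets.* Our three main reductions follow one plan. Nature secretly draws a target, such as the only period in which stopping pays. It then shows the policy a sequence of states whose distribution depends on the target. On positive instances, some policy finds the target with probability about $\kappa$. On negative instances, the actions of every policy are almost independent of the target. For stopping instances, this rules out ratios above $1/(\kappa H)$. The three rows of Theorem 1 correspond to $\kappa=1/9$, $1/2$ and $1$.

*Intuition: the constant 9.* With given trees, a semidefinite program can exploit correlations between pairs of decisions, so the target has to be hidden from all pairs. Encode stopping by $+1$ and continuing by $-1$. Let $X$ be the decision in the target period and $Y$ the average of many earlier decisions. If all pairs look alike, then $\mathbb E[XY]\approx\mathbb E[Y^2]$, and hence $\mathbb E[(X-2Y)^2]\approx1$. Success means $X-2Y=3$, so it has probability at most about $1/9$. Appendix B gives a distribution that attains this value.

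### 3.2. The case of optimized trees

**Proposition 2.** *Fix $H,A\ge2$ and an integer $c\ge0$. With optimized trees and $p=2$, every ratio above $2/H$ is NP-hard on stopping instances, and every ratio above $A^{1-H}$ is NP-hard on general instances. This holds with $d=O(\log S)$, even if the algorithm may return trees of depth $d+c$.*

The proof encodes many symbols in one point of the plane. Each symbol is the sum of a digit of the first feature and a digit of the second. The digits are arranged so that a shallow tree can read any one symbol but cannot read two. Choosing a tree then amounts to choosing labels in a Label Cover instance.

**Proposition 3.** *Fix integers $H,c\ge1$ and $A\ge2$, and let $\varepsilon>0$. With optimized trees and arbitrary $p$, it is NP-hard to distinguish the following two cases:*

1. *some policy of depth $d$ has return $1$;*
2. *every policy of depth $cd$ has return at most $A^{-H}+\varepsilon$.*

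*On stopping instances with $H\ge2$, the same holds with $1/H$ in place of $A^{-H}$. Here $\varepsilon$ is small enough for the two cases to be disjoint.*

Both propositions are proved in Appendix C.

### 3.3. Algorithms that attain the thresholds

We begin with a subroutine. Given real weights $w_{sa}$, WFIT returns an admissible labeled tree $\pi_t$ that maximizes $\sum_{s\in\mathbb S_t}w_{s\pi_t(s)}$. The return is affine in the decision rule of each period. Hence one call to WFIT optimizes one period when the others are fixed.

**Algorithm 1 (stopping instances).**

1. For each pair $i<j$, consider the policies that use a tree in period $i$, continue in all other periods before $j$, and always stop in period $j$.
2. Find the best such policy with WFIT, and return the best over all pairs.

**Proposition 4.** *The ratios $1/H$ on stopping instances and $A^{-H}$ on general instances are attained in polynomial time with constant decision rules. Algorithm 1 has ratio $2/H$, and one call to WFIT gives ratio $A^{1-H}$ on general instances. WFIT takes polynomial time if the trees are given or $p$ is fixed.*

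For given trees, we can improve the constant from 2 to 9. Let $K$ be the total number of classes over all periods. A trajectory and a period $t$ define a *clause* $C$. Its *head* $h(C)$ is the class visited in period $t$, and its *tails* are the classes visited earlier. A policy satisfies $C$ if it stops at the head and continues at every tail.

Let $W=\sum_t\mathbb E[G_t]$, which we may assume positive. Draw a trajectory and a period $t$ with probability $\Pr(\text{trajectory})\,G_t/W$. Then $\pi$ satisfies the resulting clause with probability $R(\pi)/W$.

For a list of clauses, we use the following relaxation, with one vector per class and one per clause:
$$
\begin{aligned}
\max\ &\sum_C\|u_C\|^2\\
\text{s.t. }&\|v_i\|^2=1&&\text{for every class } i,\\
&\langle u_C,v_{h(C)}\rangle=\|u_C\|^2&&\text{for every clause } C,\\
&\langle u_C,v_j\rangle=-\|u_C\|^2&&\text{for every tail } j \text{ of every clause } C.
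\end{aligned}\tag{SDP}
$$
Set
$$\lambda=\sqrt{\ln H},\qquad \gamma=\frac{2\ln(3000\lambda^5)}{\ln H}.$$

**Algorithm 2 (stopping instances, given trees).**

1. Draw $(K+2)H^4$ independent clauses and solve (SDP) for them.
2. Draw a standard Gaussian vector $g$. Independently for each class $i$, choose to stop with probability $1-e^{-\theta_i}$, where
$$\theta_i=\frac{\exp(\lambda\langle g,v_i\rangle)}{10\lambda H^{4/3-\gamma/2}}.$$
Then reset all classes of period $H$ to stop.
3. Run Step 2 independently $3H^2$ times. Return the best of these policies and of the $H$ policies that stop in a fixed period.

**Proposition 5.** *Algorithm 2 runs in polynomial time. If $H$ is large enough that $\gamma\le1$, its ratio is at least*
$$\frac1H\left(\frac19+\gamma+\frac2{\ln H}+\frac1{H^2}\right)^{-1}=\frac{9-O(\ln\ln H/\ln H)}{H}.$$

Appendix D contains both proofs. As is customary, we ignore the numerical precision of semidefinite programming and of sampling.

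## 4. Discussion

*Consequences for triage.* The ventilator model of Grand-Clément et al. (2021) is a stopping instance with $H=4$, in which stopping means excluding the patient. Algorithm 1 guarantees half of the return of the best Markovian tree policy. Proposition 2 shows that, when the depth is part of the input, no efficient algorithm guarantees more on all four-period stopping instances with two features.

Fitting a tree to the optimal unconstrained actions with unit misclassification costs has no positive ratio. To see this, put three equally likely states in one class. In two of them, stopping pays $\delta$ and continuing pays $0$. In the third, stopping pays $0$ and continuing pays $1$. The fitted rule stops and earns $2\delta/3$, whereas the optimum is $1/3$.

*Limitations.* The constant 9 is approached very slowly, so Algorithm 2 is not meant for short horizons. The exact threshold for given trees and fixed $H$ remains open, as does the threshold for optimized trees with one feature. The depth in Proposition 3 grows polynomially with the instance. Finally, these are worst-case results, and they are compatible with good performance of heuristics on clinical data.

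## 5. Conclusion

We have strengthened the NP-hardness of Markovian tree policies to matching upper and lower bounds on approximation. For stopping problems, the attainable fraction of the optimum is asymptotically $9/H$ when the trees are given. It is exactly $2/H$ when they are optimized over a fixed number $p\ge2$ of features, and exactly $1/H$ when the number of features is unrestricted. Better guarantees will require further assumptions, for instance monotonicity of the health dynamics or a constant bound on the depth.

## Appendix A. Tools for the reductions

### A.1. Source problems

A *game* is a bipartite multigraph $(U,V,E)$ with a map $\phi_e:[m]\to[m']$ on each edge. A labeling $\ell$ satisfies $e=(u,v)$ if $\phi_e(\ell(v))=\ell(u)$. The *value* is the largest fraction of edges satisfied by a labeling. We use three statements.

- **Label Cover** (Arora et al. 1998, Raz 1998). For every $\zeta>0$ there are $m,m'$ such that it is NP-hard to distinguish biregular games of value $1$ from those of value at most $\zeta$.
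- **Unique Games Conjecture** (Khot 2002). For every $\zeta\in(0,1/2)$ there is $m=m'$ such that, for games with bijective maps, it is NP-hard to distinguish value at least $1-\zeta$ from value at most $\zeta$.
- **Bounded Set Cover** (Trevisan 2001). For every $C$ there is $\Delta$ such that, given $k$ and a set cover instance with sets of size at most $\Delta$, it is NP-hard to distinguish optimum at most $k$ from optimum greater than $Ck$.

A *star* consists of a vertex $u\in U$, drawn proportionally to its degree, and $H$ independent uniform edges $e_t=(u,v_t)$ at $u$. Each $e_t$ is uniform in $E$. We write $\phi_t=\phi_{e_t}$.

### A.2. Hidden targets

Let $\Sigma=\mathbb Z_A^H$ for general instances. For stopping instances, let $A=2$ and let $\Sigma$ consist of the $H$ unit vectors. A *signal family* gives, for each $\sigma\in\Sigma$, an explicit distribution $\mu_\sigma$ on sequences $o=(o_1,\dots,o_H)$ of feature vectors. A sequence of labeled trees $\pi$ produces the action vector $\pi(o)=(\pi_t(o_t))_t$.

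We first allow different states to share a feature vector. Distances between distributions are in total variation.

**Lemma 1.** *A signal family yields, in polynomial time, an instance with deterministic transitions, rewards in $\{0,1\}$ and the following properties.*

1. *If $\mu_\sigma(\pi(o)=\sigma)\ge\kappa$ for all $\sigma$, then $R(\pi)\ge\kappa$.*
2. *If the laws of $\pi(o)$ under the $\mu_\sigma$ are all within $\varepsilon$ of one common law, then $R(\pi)\le1/|\Sigma|+\varepsilon$.*

*Proof.* Initially draw $\sigma$ uniformly and $o\sim\mu_\sigma$. The state stores $(\sigma,o)$ and has feature vector $o_t$ in period $t$.

In the general case, the state also records whether all past actions agree with $\sigma$. The last period pays $1$ if all $H$ actions agree with $\sigma$. In the stopping case, stopping in period $t$ pays $\sigma_t$, and continuing pays nothing.

In both cases, $\pi(o)$ determines a guess in $\Sigma$: either $\pi(o)$ itself, or the unit vector of the stopping period. The return is the probability that the guess equals $\sigma$, which gives the first claim. Under a common law the guess is independent of $\sigma$ and is correct with probability $1/|\Sigma|$, which gives the second. ∎

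The return of a policy can be evaluated in polynomial time. Suppose that positive instances have a policy with property 1, and that all policies on negative instances have property 2, for arbitrarily small fixed $\varepsilon$. Then every ratio above $1/(\kappa|\Sigma|)$ is hard.

### A.3. Making the feature vectors distinct

All our signals have integer coordinates. Number the states of each period by $i\in\{0,\dots,S-1\}$. For given trees, we perturb each state within its class. For optimized trees, we take $\Lambda$ copies of the instance and start in a uniformly chosen copy.

*Proposition 2.* For state $i$ of copy $q\in\{0,\dots,\Lambda-1\}$, add $(qS+i)/(\Lambda S)$ to the first feature. Every original tree can still be implemented at the same depth.

Say that a split on this feature *cuts* copy $q$ if the fractional part of its threshold lies in $[q/\Lambda,(q+1)/\Lambda)$. On a copy that it does not cut, a split acts as a split on the original feature. A policy of depth $d+c$ cuts at most $H2^{d+c}$ copies. Taking $\Lambda=\lceil H2^{d+c}/\varepsilon\rceil$, which is polynomial, raises the optimum by at most $\varepsilon$.

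*Proposition 3.* Give each state of each copy a private binary feature, equal to $1$ only at that state. Given a policy $\pi$ of depth $cd$, let $\pi'$ treat all private features as $0$.

From a fixed original initial state, $\pi'$ follows one trajectory and passes at most $Hcd$ splits. Thus $\pi$ follows the same trajectory in all but $Hcd$ copies. Taking $\Lambda=\lceil Hcd/\varepsilon\rceil$ gives $R(\pi)\le R(\pi')+\varepsilon$.

## Appendix B. Proofs for Section 3.1

### Proof of Proposition 1, first statement

*A distribution that hides the target from pairs.* For $\tau\in[H]$, define $\nu_\tau$ on $\{0,1\}^H$ as follows. Draw $Z$ and set $x_\tau$ according to this table.

| Probability | $1/9$ | $2/3$ | $2/9$ |
|---|---|---|---|
| $Z$ | $0$ | $1/4$ | $3/4$ |
| $x_\tau$ | $1$ | $0$ | $1$ |

Given $Z$, the other bits are independent Bernoulli variables with mean $Z$. We have
$$\mathbb E[x_\tau]=\mathbb E[Z]=\tfrac13,\qquad \mathbb E[x_\tau Z]=\mathbb E[Z^2]=\tfrac16.$$
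Therefore every bit has mean $1/3$ and every product of two distinct bits has mean $1/6$, whatever $\tau$ is. When $Z=0$, the outcome is the $\tau$-th unit vector.

*The signal.* Fix a rational $\rho\in(0,1)$ and take a Unique Games instance. Given the target $\tau$, draw a star. Draw $x^1,\dots,x^H\in\{0,1\}^m$ so that the columns $(x^1_r,\dots,x^H_r)$ are independent with law $\nu_\tau$.

Obtain $y^t$ from $x^t$ by keeping each bit with probability $\rho^2$ and otherwise resampling it with mean $1/3$, independently. The signal is
$$o_t=(v_t,\ y^t\circ\phi_t),\qquad\text{where }(y\circ\phi)_j=y_{\phi(j)}.$$
Encode the pairs $(v,y)$ by distinct integers, and use a balanced tree with one class per integer. The construction has polynomial size because $H$ and $m$ are constants.

*Positive instances.* Let $\ell$ satisfy a fraction at least $1-\zeta$ of the edges. Choose action $y_{\ell(v)}$ in class $(v,y)$. If all edges of the star are satisfied and no bit of column $\ell(u)$ is resampled, the action vector equals that column. Hence property 1 of Lemma 1 holds with
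$$\kappa=(1-H\zeta)\rho^{2H}/9.\tag{B.1}$$

*Analytic facts.* Equip $\{0,1\}^m$ with the product measure of mean $1/3$. Let $\mathcal N_\rho$ be the noise operator that keeps each bit with probability $\rho$. Define
$$D_rf=f|_{x_r=1}-f|_{x_r=0},\qquad I_r(f)=\|D_r\mathcal N_\rho f\|_2^2.$$
The map $I_r$ is convex. For $f$ with values in $[0,1]$, the orthonormal Fourier expansion gives
$$\sum_rI_r(f)=\frac92\sum_{J\subseteq[m]}|J|\rho^{2|J|}\hat f(J)^2\le B:=\frac92\max_{k\ge1}k\rho^{2k}.\tag{B.2}$$
By hypercontractivity (O'Donnell 2014, Chapter 10), there is $\delta\in(0,1/2]$, depending only on $\rho$, such that $\|\mathcal N_\rho f\|_{2+2\delta}\le\|f\|_2$ for every real function $f$.

For $f$ with values in $[0,1]$, the function $D_r\mathcal N_{\rho^2}f=\rho\,\mathcal N_\rho D_r\mathcal N_\rho f$ has absolute value at most $1$. Consequently,
$$\mathbb E|D_r\mathcal N_{\rho^2}f|^3\le \mathbb E|D_r\mathcal N_{\rho^2}f|^{2+2\delta}\le I_r(f)^{1+\delta}.\tag{B.3}$$

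*Negative instances.* Fix a policy and a vector $a\in\{0,1\}^H$. Define
$$f_{t,v}(y)=\mathbf 1\{\pi_t(v,y)=a_t\},\qquad f_{t,u}(y)=\mathbb E_{e=(u,v)}f_{t,v}(y\circ\phi_e).$$
Under target $\tau$, the probability that $\pi(o)=a$ is
$$P_\tau(a)=\mathbb E_u\,\mathbb E_{\nu_\tau^{\otimes m}}\prod_t(\mathcal N_{\rho^2}f_{t,u})(x^t).$$

We first bound the quantities $I_r(f_{t,u})$. Fix $t$. Label each $u$ by an index maximizing $I_r(f_{t,u})$. Label each $v$ randomly, giving label $j$ probability at least $I_j(f_{t,v})/B$, as (B.2) permits. By convexity,
$$I_r(f_{t,u})\le\mathbb E_{e=(u,v)}I_{\phi_e^{-1}(r)}(f_{t,v}).$$
The labeling therefore satisfies an expected fraction at least $\mathbb E_u\max_rI_r(f_{t,u})/B$ of the edges. Since the value is at most $\zeta$,
$$\mathbb E_u\max_rI_r(f_{t,u})\le B\zeta.\tag{B.4}$$

Now fix $u$ and change the laws of the columns from $\nu_\tau$ to $\nu_1$, one at a time. Throughout, each row has the product law of mean $1/3$. At column $r$, write
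$$(\mathcal N_{\rho^2}f_{t,u})(x^t)=\alpha_t+\beta_tx^t_r.$$
Here $\alpha_t\in[0,1]$ and $\beta_t=D_r\mathcal N_{\rho^2}f_{t,u}\in[-1,1]$ do not depend on column $r$.

Expand the product over $t$. Terms containing at most two bits of column $r$ have the same expectation under both laws. Each other term changes by at most $\mathbb E|\beta_i\beta_j\beta_k|$ for some distinct $i,j,k$, and this is at most $\sum_t\mathbb E|\beta_t|^3$. Summing over terms and columns, and applying (B.2)–(B.4) and Jensen's inequality, we get
$$|P_\tau(a)-P_1(a)|\le2^H\sum_t\mathbb E_u\sum_rI_r(f_{t,u})^{1+\delta}\le2^HHB(B\zeta)^\delta.$$
Thus property 2 of Lemma 1 holds with $\varepsilon=4^HHB(B\zeta)^\delta$.

Choose $\rho$ close to $1$ and then $\zeta$ small. This makes (B.1) arbitrarily close to $1/9$ and $\varepsilon$ arbitrarily small. ∎

### Proof of Proposition 1, second statement

Take a graph. The initial state is a uniformly chosen oriented edge $(v,v')$, and each initial state has its own class. Stopping pays $1/2$. Continuing leads to $(v,+)$ or $(v',-)$ with equal probabilities.

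In period 2, the states $(v,+)$ and $(v,-)$ form one class, with action $y_v$. The reward is $y_v$ in the former state and $1-y_v$ in the latter. All other rewards are zero.

With the best first action, the edge $(v,v')$ earns $\max\{1/2,(y_v+1-y_{v'})/2\}$. This equals $1$ if $(y_v,y_{v'})=(1,0)$ and $1/2$ otherwise. Hence $\mathrm{OPT}=1/2+\mathrm{mc}/4$, where $\mathrm{mc}\ge1/2$ is the maximum fraction of edges in a cut. Max-Cut is NP-hard to approximate within some constant ratio (Håstad 2001), and the claim follows. Deleting the periods after the second gives a general instance with $H=2$. ∎

## Appendix C. Proofs for Section 3.2

### Proof of Proposition 2

*Encoding symbols in the plane.* Take a Label Cover instance with $V=\{0,\dots,|V|-1\}$. For a constant $k$ chosen below, set
$$L=3k+3,\qquad n=(m+1)L,\qquad N=A^n.$$
Write $X,Y\in\{0,\dots,N-1\}$ with $n$ digits in base $A$, the most significant first. Define
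$$\chi_j(X,Y)=X_{jL}+Y_{n-jL}\pmod A,\qquad j\in[m].$$
For $y\in\mathbb Z_A^m$, let $\omega_y$ be the uniform distribution on the points with $\chi_j=y_j$ for all $j$.

A *cell of levels $(a,b)$* is obtained by fixing the first $a$ digits of $X$ and the first $b$ digits of $Y$. It *reveals* $j$ if $n-b\le jL\le a$. Call it *coarse* if $a+b<n+L$. A coarse cell reveals at most one index.

Let $|Q|$ denote the area of $Q$ as a fraction of the grid. Since the $\chi_j$ use disjoint pairs of digits, every coarse cell satisfies
$$\omega_y(Q)=\begin{cases}|Q|&\text{if } Q \text{ reveals no index},\\ |Q|\,A\,\mathbf 1\{y_j=\chi_j(Q)\}&\text{if } Q \text{ reveals } j.\end{cases}\tag{C.1}$$

*The signal.* Given $\sigma$, draw a star and a uniform $x\in\mathbb Z_A^{m'}$. Set $y^t_j=x_{\phi_t(j)}+\sigma_t$. Draw $(X^t,Y^t)\sim\omega_{y^t}$, conditionally independently over $t$, and let
$$o_t=(v_tN+X^t,\ Y^t).$$
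The feature space thus consists of $|V|$ square *blocks* placed side by side. Set $d=\lceil\log_2(|V|N)\rceil+3$. Since $N$ is constant, the family has polynomial size and $d=O(\log S)$.

*Positive instances.* Let $\ell$ satisfy all edges. The tree finds $v$ by binary search. With $j=\ell(v)$, it then finds the first $jL$ digits of $X$ and the first $n-jL$ digits of $Y$, and outputs $\chi_j$. The three searches have total depth at most $\log_2(|V|N)+3\le d$.

The action in period $t$ is $x_{\ell(u)}+\sigma_t$. Property 1 of Lemma 1 therefore holds with $\kappa=1/A$.

*Covering leaves by coarse cells.* Consider any tree of depth $d+c$. It has at most $2^{c+4}|V|N$ leaves. We construct disjoint coarse cells, each contained in one leaf and one block, that cover all but a fraction
$$\eta=(4+2^{c+5})A^{-k}$$
of the feature space.

Intersect the leaves with the blocks to obtain rectangular *pieces*. There are three kinds.

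1. A piece that spans the full width of its block is a union of cells of levels $(0,n)$. These are coarse, and we retain them all.
2. Each leaf has at most two other pieces. We discard those of area less than $A^{-k}/N$. Averaged over the blocks, this loses area at most $2^{c+5}A^{-k}$.
3. A remaining piece has relative side lengths in $(A^{-a-1},A^{-a}]$ and $(A^{-b-1},A^{-b}]$, for integers with $a+b\le n+k$. We retain the cells of levels $(\min\{a+k+1,n\},\min\{b+k+1,n\})$ contained in it. They are coarse, because their levels sum to at most $n+3k+2$. Each side loses at most a fraction $2A^{-k}$, so the piece loses at most a fraction $4A^{-k}$ of its area.

This gives the claimed covering.

*Negative instances.* Construct these cells for each tree of a policy. Define a *reference experiment* that draws a star and then independent uniform points $(X^t,Y^t)$. It does not depend on $\sigma$.

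Call an outcome *good* if every point lies in a retained cell and no two of these cells reveal indices $j_s,j_t$ with $\phi_s(j_s)=\phi_t(j_t)$. Each $v_t$ is uniform, so in the reference experiment the first condition fails with probability at most $H\eta$.

For the second condition, fix $s\ne t$. In the reference experiment, the law of the index revealed in period $t$ depends only on $t$ and $v_t$. Label each $v$ by a sample from this law. Label each $u$ by choosing a random edge $e=(u,v')$, sampling an index from the law for period $s$ at $v'$, and applying $\phi_e$. Use an arbitrary label when no index is revealed.

The expected fraction of satisfied edges is at least the probability that $\phi_s(j_s)=\phi_t(j_t)$. That probability is therefore at most $\zeta$. Good outcomes thus have reference probability at least $1-H\eta-H^2\zeta$.

Fix a star and cells $Q_1,\dots,Q_H$ that form a good outcome. The revealed symbols involve distinct coordinates of $x$, so they are independent and uniform. By (C.1), the conditional probability of these cells under $\mu_\sigma$ is $\prod_t|Q_t|$, exactly as in the reference experiment.

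The star and the cells determine the actions. Hence property 2 of Lemma 1 holds with $\varepsilon=H\eta+H^2\zeta$, which is arbitrarily small for large $k$ and small $\zeta$. Every ratio above $A/|\Sigma|$ is therefore NP-hard. ∎

### Proof of Proposition 3

*The signal.* Take a Bounded Set Cover instance with $C=4c+1$ and $n$ elements, each contained in some set. We may assume $k\ge n/\Delta$, since otherwise no cover of size $k$ exists.

Encode a bit by a *block* of binary features, one for each set. The bit $0$ is encoded by the zero vector. The bit $1$ is encoded by the incidence vector of a uniformly random element.

To encode $a\in\mathbb Z_A$, draw uniform bits $b_1,\dots,b_r$ conditioned on $\sum_ib_i\equiv a\pmod A$, and encode them independently in $r$ blocks. Here $r\ge A$ is a large constant. Under $\mu_\sigma$, the signals $o_t$ are independent encodings of $\sigma_t$. Set $d=rk$.

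*Positive instances.* Testing the features of a cover determines the bit of a block. A tree of depth $rk$ thus recovers $\sigma_t$ without error, and property 1 of Lemma 1 holds with $\kappa=1$.

*Negative instances.* Any $4ck$ sets leave more than $k$ elements uncovered, since otherwise $(4c+1)k$ sets would form a cover. They therefore leave at least a fraction $1/\Delta$ uncovered.

Fix a tree of depth $crk$, and first let the bits be uniform and unconditioned. Each leaf fixes some features, so the blocks are independent given the leaf. Call a block *open* at a leaf if at most $4ck$ of its features are fixed, all to $0$.

Let $w\in[1/\Delta,1]$ be the fraction of elements that the corresponding sets miss. For an open block $i$,
$$\Pr(b_i=1\mid\text{leaf})=\frac{w}{1+w}\in\Big[\frac1{2\Delta},\frac12\Big].$$
Hence there is $\vartheta<1$, depending only on $A$ and $\Delta$, such that $|\mathbb E[\xi^{b_i}\mid\text{leaf}]|\le\vartheta$ for every $A$-th root of unity $\xi\ne1$.

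At any leaf, at most $r/4$ blocks have more than $4ck$ fixed features. By Hoeffding's inequality, at least $3r/8$ bits are zero, except with probability $e^{-r/32}$. Outside this exceptional event, the leaf has at least $r/8$ open blocks. At such a leaf, Fourier inversion shows that $\sum_ib_i\bmod A$ is within $A\vartheta^{r/8}$ of uniform.

The joint law of the leaf and this sum is therefore within
$$\delta_r=e^{-r/32}+A\vartheta^{r/8}$$
of the product of the leaf's law and the uniform law. If $\delta_r\le1/(2A)$, each value of the sum has probability at least $1/(2A)$, and conditioning on it changes the leaf's law by at most $3A\delta_r$.

The periods are independent given $\sigma$. Property 2 of Lemma 1 thus holds with $\varepsilon=3AH\delta_r$, which tends to $0$ as $r$ grows. ∎

## Appendix D. Proofs for Section 3.3

### Proof of Proposition 4

Let $\pi^\star$ be an optimal Markovian tree policy.

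*Stopping instances.* Since $G_\tau\le\sum_tG_t$, the best fixed stopping period earns at least $W/H\ge\mathrm{OPT}/H$.

For Algorithm 1, let $\tau$ be the stopping period of $\pi^\star$. For the pair $i<j$, consider the candidate that uses $\pi_i^\star$ in period $i$. If $\tau=i$, it stops at $i$. If $\tau=j$, it continues at $i$ and stops at $j$. Its return is therefore at least $\mathbb E[G_\tau\mathbf 1\{\tau\in\{i,j\}\}]$. Each period belongs to a fraction $2/H$ of the pairs, so averaging proves the ratio.

*General instances.* For a randomized Markovian policy, the return is a nonnegative linear combination of the products $\prod_t\pi_t(a_t\mid s_t)$, indexed by full state-action trajectories. Replacing $j$ rules of $\pi^\star$ by the uniform rule therefore preserves at least a fraction $A^{-j}$ of its return.

Thus the uniform policy earns at least $A^{-H}\mathrm{OPT}$. Using uniform rules before period $H$ and optimizing period $H$ by WFIT earns at least $A^{1-H}\mathrm{OPT}$.

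The uniform rule is the average of the $A$ constant rules, and the return is affine in each rule. We can therefore replace each uniform rule in turn by the best constant rule, without decreasing the return.

*Implementing WFIT.* The weights are computed by policy evaluation. For a given tree, we optimize each class separately. For optimized trees, the best value on a box at depth $j$ comes from a constant action, or from a split followed by two optimal trees of depth $j-1$. There are at most $(S+1)^{2p}$ relevant boxes and $pS$ relevant splits, and depths above $S$ are unnecessary. This dynamic program is polynomial for fixed $p$. ∎

### Proof of Proposition 5

The main step shows that a clause whose relaxed value exceeds $1/9$ by a small margin is satisfied with probability much larger than $1/H$.

**Lemma 2.** *Suppose $H\ge3$ and $\gamma\le1$. If $z=\|u_C\|^2\ge1/9+\gamma$, then Step 2 of Algorithm 2 satisfies $C$ with probability at least $(\ln H)/H$.*

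*Proof.* Resetting the classes of period $H$ cannot hurt, since they are never tails. Write $h=h(C)$ and $e_1=u_C/\|u_C\|$. The constraints of (SDP) give $z\le1$ and
$$v_h=\sqrt z\,e_1+\sqrt{1-z}\,e_2,\qquad v_j=-\sqrt z\,e_1+v_j'\quad\text{for each tail } j.$$
Here $e_2$ is a unit vector, $\|v_j'\|^2=1-z$, and both are orthogonal to $e_1$. If $z=1$, choose any such $e_2$, adding a dimension if needed.

Consider the events
$$
\begin{aligned}
E_1&=\{\langle g,e_1\rangle\ge2\lambda/3\},\\
E_2&=\{\langle g,e_2\rangle\ge\sqrt2\lambda/3\},\\
E_3&=\Big\{\sum_{\text{tails } j}e^{\lambda\langle g,v_j'\rangle}\le10\lambda H^{14/9-\gamma/2}\Big\}.
\end{aligned}
$$
A standard Gaussian exceeds $x\ge0$ with probability at least $e^{-x^2/2}/(\sqrt{2\pi}(1+x))$. Since $\lambda\ge1$ and $e^{\lambda^2}=H$,
$$\Pr(E_1)\ge\frac{H^{-2/9}}{5\lambda},\qquad\Pr(E_2)\ge\frac{H^{-1/9}}{5\lambda}.$$
The sum in $E_3$ has mean at most $H\cdot H^{(1-z)/2}\le H^{13/9-\gamma/2}$. By Markov's inequality, $E_3$ fails with probability at most $H^{-1/9}/(10\lambda)$. Since $E_1$ is independent of $E_2\cap E_3$,
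$$\Pr(E_1\cap E_2\cap E_3)\ge\frac{H^{-1/3}}{50\lambda^2}.\tag{D.1}$$

Suppose that all three events occur. Because $\sqrt z\ge1/3$,
$$\sum_{\text{tails } j}e^{\lambda\langle g,v_j\rangle}\le H^{-2/9}\cdot10\lambda H^{14/9-\gamma/2}=10\lambda H^{4/3-\gamma/2}.$$
Thus $\sum_j\theta_j\le1$, and all tails continue with conditional probability at least $1/e$.

The concave function $2\sqrt z+\sqrt{2(1-z)}$ equals $2$ at both $z=1/9$ and $z=1$. Hence
$$\langle g,v_h\rangle\ge\frac\lambda3\Big(2\sqrt z+\sqrt{2(1-z)}\Big)\ge\frac{2\lambda}3,\qquad\text{so}\qquad\theta_h\ge\frac{H^{-2/3+\gamma/2}}{10\lambda}.$$
This lower bound on $\theta_h$ is at most $1$, and $1-e^{-x}\ge x/2$ on $[0,1]$. The head therefore stops with conditional probability at least $H^{-2/3+\gamma/2}/(20\lambda)$.

Given $g$, the choices for different classes are independent. Together with (D.1), this shows that $C$ is satisfied with probability at least
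$$\frac{H^{-1+\gamma/2}}{1000e\,\lambda^3}=\frac{3\lambda^2}{eH}\ge\frac{\ln H}H.\qquad∎$$

*Sampling the clauses.* Choose a triple $(t,j,s)$ with $j\le t$ and $s\in\mathbb S_j$. Its probability is proportional to $\Pr(s_j=s)r_{s0}$ if $j<t$, and to $\Pr(s_j=s)r_{s1}$ if $j=t$. Then draw the trajectory conditioned on $s_j=s$, using the forward and reversed transition kernels. This samples the clause distribution in polynomial time. The other steps are also polynomial.

Let $\widehat R(\pi)\in[0,1]$ be the fraction of sampled clauses that $\pi$ satisfies. There are at most $2^K$ policies. By Hoeffding's inequality, except with probability $2^{K+1}e^{-2(K+2)}\le2e^{-4}$,
$$|\widehat R(\pi)-R(\pi)/W|\le H^{-2}\quad\text{for every }\pi.\tag{D.2}$$
We assume (D.2) from now on.

*Bounding the optimum.* Every policy gives a feasible solution of (SDP). Fix a unit vector $w$. Set $v_i=w$ for classes that stop and $v_i=-w$ for the others. Set $u_C=w$ for satisfied clauses and $u_C=0$ for the others.

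Let $f$ be the fraction of sampled clauses with $\|u_C\|^2\ge1/9+\gamma$ in the optimal solution of (SDP). Since $\|u_C\|^2\le1$ always holds,
$$\mathrm{OPT}/W\le\tfrac19+\gamma+f+H^{-2}.\tag{D.3}$$

*Bounding the output.* By Lemma 2, one run of Step 2 gives $\mathbb E[\widehat R]\ge f(\ln H)/H$. A random variable in $[0,1]$ is at least its mean minus $H^{-2}$ with probability at least $H^{-2}$. Except with probability $e^{-3}$, one of the $3H^2$ runs therefore has $\widehat R\ge f(\ln H)/H-H^{-2}$.

Let $\pi$ be the output and put $x=HR(\pi)/W$. The fixed-period policies give $x\ge1$. The successful run and (D.2) give $x\ge f\ln H-2/H$, so $f\le2x/\ln H$. Substituting into (D.3),
$$\frac{\mathrm{OPT}}W\le x\left(\frac19+\gamma+\frac2{\ln H}+\frac1{H^2}\right).$$
This is the claimed ratio, and it holds with probability at least $1-2e^{-4}-e^{-3}>0.9$. ∎
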